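# One Put per Asset: Hedging the Tail Risk of Correlated Lognormal Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Boudoukh, Richardson and Whitelaw found the put that minimizes the Value-at-Risk (VaR) of one lognormal exposure, and asked for the best menu of options on several correlated exposures. This paper studies that question for an institution that is long $n$ assets following correlated geometric Brownian motions. Subject to a budget, it buys puts on the individual assets at Black-Scholes prices, with any number of strikes and a total hedge ratio of at most one per asset. For every $n$, every correlation matrix and all drifts, expected shortfall is minimized by a menu with at most one strike per asset. At a suitable shortfall level, this menu also nearly minimizes VaR. With zero risk premia, its 2.5% VaR is within 8.2% of the minimum; in general the bound has an additional term equal to 8.2% of the assets' positive risk premia. No criterion consistent with risk aversion guarantees a smaller constant. For VaR, some loss is unavoidable: the exact minimizer can require arbitrarily many strikes on one asset, and at levels up to 12.5% the minimum is NP-hard to approximate within some fixed factor.

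## 1 Introduction

Institutions rarely have just one exposure. An exporter is paid in several currencies, an energy producer sells several fuels, and a fund holds many stocks. An institution that hedges with puts must decide which exposures to cover, at which strikes, and how to divide its budget. These decisions interact, since the value of protection on one asset depends on how that asset moves with the rest of the hedged position.

Ahn, Boudoukh, Richardson and Whitelaw (1997), hereafter ABRW, solve the problem for one asset. Their VaR-minimizing strike equates the risk-neutral mean of the asset, conditional on exercise, to its VaR quantile. They single out the choice of a menu of options on correlated exposures, including natural hedges, as the main question left open.

Later work has treated neighboring problems. Deelstra, Vanmaele and Vyncke (2010) optimize one put written on an asset or on a weighted sum of assets. Capiński (2015) replaces VaR by expected shortfall and obtains a linear program for puts on one stock. The closest structural result is in insurance. Cai and Wei (2012), following Denuit and Vermandele (1998), show that one deductible per risk is optimal when the risks are positively dependent and premia are proportional to expected payments. Those assumptions exclude natural hedges, and they exclude Black-Scholes prices when there are risk premia. For general dependence, Guerra and de Moura (2021) derive optimality conditions under expected utility and solve them numerically. For VaR itself, even the convexity of unhedged lognormal portfolios is a delicate matter (Gach and Hochgerner (2026)).

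We keep ABRW's two main restrictions: prices are lognormal, and the institution buys puts without overhedging. The number of assets, the correlations, the drifts, the budget and the number of strikes are arbitrary. There are three findings.

First, one put per asset is exactly optimal for expected shortfall. We give necessary and sufficient conditions for optimality whenever some asset is less than fully hedged, and these contain a multi-asset form of ABRW's strike equation.

Second, at an explicit shortfall level the same menu nearly minimizes VaR, with a constant that does not depend on the number of assets or their correlations.[1] For one asset with a nonnegative risk premium, the method recovers ABRW's partial hedge with no loss at all. The constant is the best available from any criterion that respects risk aversion.

Third, these conclusions cannot be made exact for VaR. With three assets, the VaR-minimizing menu may need arbitrarily many strikes on one of them. With natural hedges, there is no polynomial-time approximation scheme for the minimum VaR unless P = NP. Both are worst-case statements, and the examples use extreme parameters.

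Section 2 sets up the problem and describes the distribution of a hedged position. Section 3 contains the main results, and Section 4 illustrates them and shows that the constant is sharp. Section 5 concludes. The longer proofs are in the Appendix.

[1] Replacing VaR by expected shortfall is a standard device; see Rockafellar and Uryasev (2000) and Nemirovski and Shapiro (2006). Blanchet, Jorritsma and Zwart (2024) and Deo and Murthy (2025) study its accuracy as the tail probability tends to zero. Our bound holds at each fixed level below one half.

## 2 VaR Control with Several Exposures

The institution holds one unit of each of $n$ assets. These follow geometric Brownian motions with drifts $\mu_i$, volatilities $\sigma_i>0$ and any correlation matrix, singular or not. Their prices at the horizon $\tau$ are

$$S_i=\exp(m_i+b_i\cdot Z),\qquad |b_i|=\sigma_i\sqrt\tau,$$

where $Z$ is standard normal in $\mathbb R^d$ and, without loss of generality, $d\ge2$.

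All amounts are carried to the horizon at the risk-free rate $r$. Let $F_i$ be the forward price of asset $i$ and let $F=\sum_iF_i$. A put with strike $X$ and maturity $\tau$ costs

$$P_i(X)=E^Q(X-S_i)^+,$$

where under $Q$ the price $S_i$ is lognormal with mean $F_i$ and unchanged volatility.

A *menu* is a list $h=(h_1,\dots,h_n)$ of nonnegative measures on $(0,\infty)$, where $h_i(dX)$ is the number of puts bought on asset $i$ at strike $X$. The total mass of $h_i$ is the hedge ratio and must be at most one. Given a budget $C>0$, we also require

$$c(h)=\sum_i\int P_i\,dh_i\le C.$$

A menu is *simple* if it uses at most one strike on each asset. The hedged value, net of premium, is

$$V_h=\sum_i v_i(S_i)-c(h),\qquad v_i(x)=x+\int(X-x)^+h_i(dX).$$

Each $v_i$ is convex, with slope between zero and one. Hence $V_h$ is convex and nondecreasing in the prices, and is therefore also convex in $Z$.

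Write $q_u(V)=\inf\{t:\Pr(V\le t)\ge u\}$ and fix $\alpha\in(0,\tfrac12)$. The problem is to find

$$\mathrm{VaR}^*=\min_h\mathrm{VaR}(h),\qquad \mathrm{VaR}(h)=F-q_\alpha(V_h).$$

When the budget is spent, this objective differs from ABRW's by a constant.

### 2.1 The Distribution of the Hedged Position

The distribution of $V_h$ has no closed form, but its shape is tightly restricted. Let

$$s_*=\min\Big\{\Big|\sum_iw_ib_i\Big|:\ w_i\ge0,\ \sum_iw_i=1\Big\}$$

be the horizon volatility of the long-only minimum-variance portfolio. Fix any $s\in[0,s_*]$. With $\xi$ standard normal, define

$$R=\frac{e^{s\xi}-1}{s}\quad(R=\xi\text{ if }s=0),\qquad R_u=q_u(R).$$

The choice $s=0$ is available in every market.

**Lemma 1:** *If $V$ is a convex nondecreasing function of $(S_1,\dots,S_n)$, there is a convex nondecreasing function $\psi$ such that $q_u(V)=\psi(R_u)$ for all $u\in(0,1)$.*

Thus a hedged position in any number of assets has the distribution of a convex payoff on a single asset. For $s=0$ this is a known consequence of Ehrhard's (1983) inequality; see Kwapień (1994) and Paouris and Valettas (2018). Appendix A.1 proves the stronger lognormal form.

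### 2.2 VaR and Expected Shortfall

For $p\in(0,1)$, expected shortfall is $\mathrm{ES}_p(h)=F-M_p(V_h)$, where

$$M_p(V)=\frac1p\int_0^pq_u(V)\,du=\max_t\Big\{t-\frac1pE(t-V)^+\Big\}.\tag{1}$$

The maximum is attained at $t=q_p(V)$ (Rockafellar and Uryasev (2000, 2002)). Since $V_h$ is affine in $h$, minimizing $\mathrm{ES}_p$ is a convex problem.

To match the two criteria, define $p$ and $\kappa$ by

$$E[R\mid R\le R_p]=R_\alpha,\qquad 
\frac{\kappa}{1+\kappa}=\frac{E[(R-R_\alpha)^+\mid R\le R_p]}{E(R-R_\alpha)^+}.\tag{2}$$

Since $R_\alpha<0\le ER$, the first equation has a unique solution $p\in(\alpha,1)$. The ratio in the second lies in $(0,1)$. Both constants depend only on $\alpha$ and $s$. The ratio $p/\alpha$ is what Li and Wang (2023) call the probability equivalent level, here for the loss $-R$.

**Lemma 2:** *With $p$ and $\kappa$ given by (2), we have $p\le e\alpha$, and every integrable $V$ as in Lemma 1 satisfies*

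$$0\le M_p(V)-q_\alpha(V)\le\kappa\,\big(EV-M_p(V)\big).$$

See Appendix A.2 for the proof. Appendix A.3 shows that both minimization problems have solutions.

## 3 Hedging with a Menu of Puts

### 3.1 The Solution to the Shortfall Problem

**Theorem 1:** *Let $p\in(0,1)$ be arbitrary.*

*(a) Some simple menu minimizes $\mathrm{ES}_p$ over all menus. If $\mu_i\ne r$, every minimizer uses at most one strike on asset $i$.*

*(b) Let $h$ be a menu in which some hedge ratio is below one, and let $T=\{V_h\le q_p(V_h)\}$. Then $h$ is a minimizer if and only if there is a number $\Lambda\ge1$, equal to one if $c(h)<C$, with the following property. For each $i$, the measure $h_i$ is concentrated on the points at which*

$$\Psi_i(X)=E[(X-S_i)^+\mid T]-\Lambda P_i(X)$$

*attains a nonnegative maximum, and it has mass one if $\Psi_i$ is positive somewhere.*

*(c) For a simple minimizer as in (b), each strike $X_i$ that is held satisfies*

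$$\Pr(S_i\le X_i\mid T)=\Lambda\,Q(S_i\le X_i),\tag{3}$$

$$E[S_i\mid S_i\le X_i,\ T]\le E^Q[S_i\mid S_i\le X_i],\tag{4}$$

*with equality in (4) if asset $i$ is only partially hedged.*

The proof is in Appendix B, and its idea is short. Whatever the correlations, the tail event $T$ is a convex set of log prices. Its conditional probability given one log price is therefore log-concave. Risk premia multiply this probability by an exponential function, which preserves log-concavity. So the prices of asset $i$ at which a dollar of protection is worth more than it costs form a single interval, and a single interval calls for a single strike.

Equation (3) says that every put held has the same ratio of tail exercise probability to risk-neutral exercise probability. Equation (4) is the counterpart of ABRW's strike equation. The correlations enter both only through $T$.

The proof gives two further conclusions in the setting of (b). If $\mu_i>r$ and $\Pr(T\mid S_i)$ is nondecreasing in $S_i$, so that asset $i$ is a natural hedge, then no puts are bought on it. Also, the one-strike conclusion survives if the puts on an asset are priced at a constant implied volatility above $\sigma_i$.

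### 3.2 The VaR of the Solution

Let $\Pi=\sum_i(ES_i-F_i)^+$ be the sum of the positive risk premia over the horizon.

**Theorem 2:** *Let $p$ and $\kappa$ be given by (2), and let $\hat h$ minimize $\mathrm{ES}_p$. By Theorem 1, $\hat h$ can be taken to be simple. Then*

$$\mathrm{ES}_p(\hat h)\ \le\ \mathrm{VaR}^*\ \le\ \mathrm{VaR}(\hat h)\ \le\ \mathrm{VaR}^*+\kappa\,(\mathrm{VaR}^*+\Pi).\tag{5}$$

*Moreover, the loss $F-V_{\hat h}$ exceeds $\mathrm{VaR}^*$ with probability at most $p\le e\alpha$.*

**Proof:** For every menu $h$, Lemma 2 gives $\mathrm{VaR}(h)\ge\mathrm{ES}_p(h)\ge\mathrm{ES}_p(\hat h)$. This proves the first inequality, and the second holds by definition.

Next, $EV_{\hat h}-F=\sum_i\big(Ev_i(S_i)-E^Qv_i(S_i)\big)$. The $Q$-law of $S_i$ is the physical law of $(F_i/ES_i)S_i$, and $v_i$ has slope in $[0,1]$. Hence $EV_{\hat h}-F\le\Pi$. The upper bound in Lemma 2 now gives

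$$\mathrm{VaR}(\hat h)\le\mathrm{ES}_p(\hat h)+\kappa\big(\mathrm{ES}_p(\hat h)+\Pi\big),$$

and the third inequality follows from the first. Finally, $q_p(V_{\hat h})\ge M_p(V_{\hat h})\ge F-\mathrm{VaR}^*$. *Q.E.D.*

The first inequality in (5) is useful in its own right. One convex program gives a lower bound on the VaR of every menu, so an institution can bound the distance from any proposed hedge to the optimum in its own market.

### 3.3 The Exact VaR Minimum

Theorem 2 leaves two questions. Is some simple menu always exactly VaR-minimizing? And can an efficient method make the loss in (5) arbitrarily small? The answer to the first is no, and so is the answer to the second unless P = NP.

**Theorem 3:**

*(a) For every $\alpha\in(0,\frac12)$ and every integer $k$, there are a three-asset market with a nonsingular covariance matrix and a budget for which every VaR-minimizing menu uses more than $k$ strikes on the first asset.*

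*(b) For every $\alpha\in(0,\frac18]$ there is $\delta>0$ such that it is NP-hard to approximate $\mathrm{VaR}^*$ within a factor $1+\delta$. The input consists of rational forward prices, a rational covariance matrix of log prices and a rational budget. The statement holds even when $\mu_i=r$ for all $i$.*

The proofs are in Appendix C. The example in (a) gives two assets very large drifts. The reduction in (b) uses pairs of assets whose log prices are perfectly negatively correlated, and its $\delta$ is small; we do not claim that it matches $\kappa$.

VaR minimization is already known to be NP-hard for distributions given by a list of scenarios (Benati and Rizzi (2007)). In (b) the distribution is lognormal, and the difficulty has an economic source. A natural hedge can make the density of the position decrease at the VaR quantile. A little independent noise then *lowers* VaR, and finding the menu that creates the most noise is a combinatorial problem.

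## 4 An Illustration of the Bound

### 4.1 The Size of the Constant

Take $s=0$, so that the constants apply to every market. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set $z=-\Phi^{-1}(\alpha)$ and $a=\phi(z)-z\alpha$. Then (2) becomes

$$\frac{\phi(\Phi^{-1}(p))}{p}=z,\qquad\frac{\kappa}{1+\kappa}=\frac{a}{p\,(z+a)}.$$

The rounded values are as follows.

| VaR level $\alpha$ | 5% | 2.5% | 1% | 0.1% |
|---|---|---|---|---|
| Shortfall level $p$ | 12.55% | 6.36% | 2.58% | 0.26% |
| Constant $\kappa$ | 11.1% | 8.2% | 6.0% | 3.5% |

For ABRW's values $s=0.15$ and $\alpha=2.5\%$, one obtains $p\approx6.2\%$ and $\kappa\approx6.4\%$.

### 4.2 A Single Exposure

Let $n=1$, $s=\sigma\sqrt\tau$ and $q=q_\alpha(S)$. Since $S$ is an increasing affine function of $R$, equation (2) says that $E[S\mid S\le q_p(S)]=q$.

Suppose that $\mu\ge r$ and $q<F$. ABRW's strike $X^*$ solves $E^Q[S\mid S\le X^*]=q$. Take $C<P(X^*)$ and buy $C/P(X^*)$ of these puts, so that $T=\{S\le q_p(S)\}$. The ratio of the risk-neutral density to the physical density is nonincreasing, which implies $X^*\ge q_p(S)$.

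With $\Lambda=1/Q(S\le X^*)$ we have $\Psi(X^*)=\Psi'(X^*)=0$. Above $q_p(S)$ the function $\Psi$ is concave, so $\Psi\le0$ there. Below $q_p(S)$ its derivative starts at zero and can change sign only from negative to positive, so $\Psi\le0$ there too. By Theorem 1(b), ABRW's hedge minimizes $\mathrm{ES}_p$.

Its payoff is affine in $S$ on $T$, so its VaR equals its expected shortfall. The first two inequalities in (5) are therefore equalities. With ABRW's parameters, the method returns their strike of \$87.59 and certifies that it is optimal.

### 4.3 The Worst Case

**Proposition 1:** *Let $n=1$, $\mu=r$, $s=\sigma\sqrt\tau$, $q=q_\alpha(S)$ and $C=P(q)$. The menu $h^0$ consisting of one put struck at $q$ dominates every other menu in the sense of second-order stochastic dominance, and*

$$\mathrm{VaR}(h^0)=(1+\kappa)\,\mathrm{VaR}^*.$$

**Proof:** For any menu $h$, the difference $V_{h^0}-V_h$ has mean zero. It is nonincreasing for $S\le q$ and nonpositive for $S\ge q$. Both positions are nondecreasing in $S$, so $M_u(V_{h^0})\ge M_u(V_h)$ for all $u$. This is the dominance claim, a case of Arrow's (1963) theorem on deductibles. In particular, Theorem 2 applies to $h^0$, with $\Pi=0$.

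For the reverse inequality, note that $\mathrm{VaR}(h^0)=F-q+C=E(S-q)^+$. Put $X^*=q_p(S)$. By (2), $P(X^*)=p(X^*-q)$ and $E[(S-q)^+\mid S\le X^*]=C/p$. Spending $C$ on puts struck at $X^*$ therefore gives a VaR of

$$E(S-q)^+-C/p=\mathrm{VaR}(h^0)/(1+\kappa).$$

*Q.E.D.*

Every criterion consistent with second-order stochastic dominance has $h^0$ among its minimizers. None of them can therefore guarantee a smaller constant than (5) for all its minimizers. Letting $\sigma\to0$ shows that the constants for $s=0$ are also sharp.

## 5 Conclusion

The simplicity of ABRW's hedge largely survives the move to many assets. In a lognormal market with arbitrary correlations and drifts, an institution that buys puts without overhedging needs only one strike per asset to minimize expected shortfall. The same menu comes within an explicit bound of the minimum VaR, with a sharp constant that is independent of the number of assets. Closing the remaining gap can require arbitrarily many strikes and is computationally intractable in general.

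Two questions remain. One is the best VaR guarantee attainable in polynomial time. The other is whether one strike per asset is exactly VaR-minimizing under natural restrictions, such as positive correlations and moderate risk premia.

# Appendix

## A The Distribution

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We use two known facts. Ehrhard's (1983) inequality states that for convex sets $A,B$ with measures in $(0,1)$, and for $\theta\in(0,1)$,

$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$

The Neyman-Pearson lemma gives the shift inequality $\Phi^{-1}(\gamma(A+y))\ge\Phi^{-1}(\gamma(A))-|y|$.

### A.1 Proof of Lemma 1

Regard $V$ as a convex function on $\mathbb R^d$. We may assume that it is not constant, so it is unbounded above. The sets $A_t=\{V\le t\}$ are convex, and $H(t)=\Phi^{-1}(\gamma(A_t))$ is finite on the interval $I=\{t:\gamma(A_t)>0\}$.

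Put $J=(e^{sH}-1)/s$, or $J=H$ if $s=0$. It suffices to show that $J$ is concave on $I$. For then $\psi(x)=\inf\{t\in I:J(t)\ge x\}$ is convex and nondecreasing on the range of $R$, and $\psi(R_u)=q_u(V)$.

For $s=0$, concavity is Ehrhard's inequality. For $s>0$ we adapt the rescaling that links the multiplicative and additive forms of the Brunn-Minkowski inequality.

Let $b_*$ be the point of the convex hull of the $b_i$ nearest the origin. The unit vector $y=b_*/s_*$ satisfies $b_i\cdot y\ge s_*\ge s$ for every $i$. For $\lambda,\theta\in(0,1)$, set

$$D=\theta\ln\frac\theta\lambda+(1-\theta)\ln\frac{1-\theta}{1-\lambda}\ge0.$$

Take $t_0,t_1\in I$, $z_0\in A_{t_0}$ and $z_1\in A_{t_1}$, and let $z=\theta z_0+(1-\theta)z_1-(D/s)y$. The weighted inequality of arithmetic and geometric means gives

$$S_i(z)\le e^{-D}S_i(z_0)^\theta S_i(z_1)^{1-\theta}\le\lambda S_i(z_0)+(1-\lambda)S_i(z_1).$$

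Since $V$ is convex and nondecreasing in the prices, $z\in A_t$ for $t=\lambda t_0+(1-\lambda)t_1$. Ehrhard's inequality and the shift inequality then give

$$H(t)\ge\theta H(t_0)+(1-\theta)H(t_1)-D/s.$$

Let $L=\lambda e^{sH(t_0)}+(1-\lambda)e^{sH(t_1)}$ and choose $\theta=\lambda e^{sH(t_0)}/L$. The right side becomes $(\ln L)/s$. Hence $e^{sH}$ is concave. *Q.E.D.*

### A.2 Proof of Lemma 2

The distribution function $G$ of $R$ is log-concave. By (2) and Jensen's inequality,

$$\ln\alpha\ge E[\ln G(R)\mid R\le R_p]=\ln p-1.$$

Jensen's inequality also gives $M_p(V)=E[\psi(R)\mid R\le R_p]\ge\psi(R_\alpha)=q_\alpha(V)$.

For the upper bound, subtract a constant so that $\psi(R_\alpha)=0$. The claim is then

$$\Big(\frac{1+\kappa}p-\kappa\Big)E[\psi(R);R\le R_p]-\kappa\,E[\psi(R);R>R_p]\le0.$$

Choose $a\ge0$ so that $\psi_0(x)=a(x-R_\alpha)^+$ agrees with $\psi$ at $R_p$. By monotonicity and convexity, $\psi\le\psi_0$ below $R_p$ and $\psi\ge\psi_0$ above it. The left side is therefore at most its value at $\psi_0$, which is zero by (2). *Q.E.D.*

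### A.3 Existence

Make each $h_i$ a probability measure on $[0,\infty)$ by placing its missing mass at strike zero. Since $P_i(X)\ge X-F_i$, the budget makes these measures tight. The cost is weakly lower semicontinuous, so the set of menus is weakly compact. The menus with at most $k$ strikes on a given asset form a closed subset.

The net payoff $(X-S_i)^+-P_i(X)$ is continuous in $X$ and bounded in absolute value by $S_i+F_i$. By dominated convergence, $h\mapsto V_h$ is continuous into $L^2$. The functional $M_p$ is $(1/p)$-Lipschitz on $L^1$, so $\mathrm{ES}_p$ is continuous in $h$. So is VaR, because the quantile functions are continuous by Lemma 1. Both minima are therefore attained.

## B The Optimal Menu

We prove Theorem 1. Let $h$ be a menu and let $t=q_p(V_h)$.

### B.1 An Atom at the Quantile

Suppose that $\Pr(V_h=t)>0$. A level set of a convex function above its infimum is null, so $t=\min V_h$ and $M_p(V_h)=t$. The set of minimizers is convex with positive measure, so it contains a ball.

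On this ball the convex functions $v_i(S_i(z))$ have a constant sum, so each is affine. Thus $v_i(x)=a+a'\ln x$ on an interval. Convexity and monotonicity force $a'=0$. It follows that every $h_i$ has mass one, and that $v_i$ equals $\bar X_i=\int X\,h_i(dX)$ on that interval. Hence

$$M_p(V_h)=\sum_i\bar X_i-c(h).$$

Replace each $h_i$ by one put struck at $\bar X_i$. The gross payoff is still at least $\sum_i\bar X_i$. Since each $P_i$ is strictly convex, the cost falls strictly unless $h$ was already simple. So a minimizer with an atom at $t$ is simple. We have also shown that there is no atom under the hypothesis of (b).

### B.2 The Optimality Conditions

Suppose now that $\Pr(V_h=t)=0$, so that $T=\{V_h\le t\}$ has probability $p$. The expression maximized in (1) is jointly concave in $(h,t)$. By dominated convergence, its directional derivative toward $(h',t')$ is

$$(t'-t)\big(1-\Pr(T)/p\big)+E[V_{h'}-V_h\mid T]=E[V_{h'}-V_h\mid T].$$

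So $h$ is optimal if and only if it maximizes the affine function $h'\mapsto E[V_{h'}\mid T]$ over menus.

The empty menu satisfies the budget strictly. By Lagrange duality, optimality is therefore equivalent to the existence of a multiplier $\Lambda-1\ge0$, zero if the budget is slack, such that $h$ maximizes $\sum_i\int\Psi_i\,dh'_i$ over all $h'$ with finite cost and masses at most one. This is the condition in (b).

At a strike that is held, $\Psi_i'(X_i)=0$, which is (3). Given (3),

$$\Psi_i(X_i)=\Lambda\,Q(S_i\le X_i)\,\big(E^Q[S_i\mid S_i\le X_i]-E[S_i\mid S_i\le X_i,T]\big).$$

This is nonnegative, and it is zero if the hedge ratio is below one. This proves (c).

### B.3 The Number of Strikes

Let $h$ be a minimizer as in B.2, and fix $i$ with $\beta=(\mu_i-r)/\sigma_i^2\ne0$. The set $T\subset\mathbb R^d$ is closed and convex. The function

$$w(x)=\Pr(T\mid\ln S_i=x)$$

is the Gaussian measure of a section of $T$ orthogonal to $b_i$. Prékopa's (1973) theorem states that integrating a log-concave function over some of its variables leaves a log-concave function. Hence $w$ is log-concave.

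The ratio of the physical to the risk-neutral density of $\ln S_i$ is $c_0e^{\beta x}$ for some $c_0>0$. So $\rho(x)=c_0e^{\beta x}w(x)/p$ is log-concave, and

$$\Psi_i(X)=E^Q\big[(X-S_i)^+(\rho(\ln S_i)-\Lambda)\big],\qquad
\Psi_i'(X)=E^Q\big[\rho(\ln S_i)-\Lambda;\ S_i\le X\big].$$

There are two cases.

1. *The set $\{\rho>\Lambda\}$ has positive length.* It is an interval with endpoints $-\infty\le x_1<x_2\le\infty$, and log-concavity gives $\rho<\Lambda$ outside its closure. So $\Psi_i'$ starts at zero, strictly decreases up to $e^{x_1}$, strictly increases up to $e^{x_2}$, and strictly decreases afterward.

   A maximizer of $\Psi_i$ is a zero of $\Psi_i'$. There is no zero in $(0,e^{x_1}]$. A zero in $(e^{x_1},e^{x_2}]$ is not a maximizer, since $\Psi_i'<0$ just to its left. There is at most one zero beyond $e^{x_2}$. Hence $h_i$ uses at most one strike.

2. *$\rho\le\Lambda$ almost everywhere.* If $\Psi_i(X)\ge0$ for some $X>0$, then $\rho=\Lambda$ almost everywhere below $\ln X$. There $w(x)$ is a positive multiple of $e^{-\beta x}$. For $\beta>0$ this contradicts $w\le1$.

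   For $\beta<0$, write $T$ as an intersection of half-spaces $\{z:\nu\cdot z\le a\}$. If all of them have $\nu\cdot b_i\ge0$, then $w$ is nonincreasing. Otherwise one of them gives $w(x)\le e^{-c_1x^2}$ for some $c_1>0$ and all sufficiently negative $x$. Neither is compatible with a positive multiple of $e^{|\beta|x}$. Hence $\Psi_i<0$ everywhere and $h_i=0$.

Together with B.1, this proves the second sentence of (a). It also proves the first when no drift equals $r$.

In general, approximate the drifts by drifts different from $r$. The set of menus does not change, and $V_h$ moves by at most $\sum_i|S_i-S_i'|$, where $S_i'$ are the perturbed prices. The objectives therefore converge uniformly in $h$. By A.3, a subsequence of the simple minimizers converges to a simple minimizer of the original problem. *Q.E.D.*

For the two comments at the end of Section 3.1, note first that if $\beta>0$ and $w$ is nondecreasing, then $x_2=\infty$ in case 1, so there is no maximizer. Second, if implied volatility exceeds $\sigma_i$, the density ratio is log-concave and vanishes at $-\infty$. Case 1 is then unchanged, and case 2 again gives $h_i=0$.

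## C The Exact VaR Minimum

Both constructions use second-order expansions of a quantile, of the kind studied by Gouriéroux, Laurent and Scaillet (2000).

### C.1 Proof of Theorem 3(a)

*The market.* Let $U,Y,W$ be independent nondegenerate lognormal variables. Let $Y$ have distribution function $G$ and density $f$, and put $y_0=q_\alpha(Y)$. Take the standard deviation of $\ln Y$ below $|\Phi^{-1}(\alpha)|$, so that $f'(y_0)>0$. Choose $\nu>0$ so large that $f(y)y^{-\nu}$ has a negative derivative at $y_0$. Scale $W$ so that

$$-\frac{(fy^{-\nu})'(y_0)}{f'(y_0)}\,EW=\beta,\qquad\text{where }\ \beta=\frac{E(U-1)^+}{E(U^2-1)^+}<\frac12.$$

For small $\varepsilon>0$, set

$$S_1=\varepsilon U,\qquad S_2=Y,\qquad S_3=\varepsilon U^2WY^{-\nu}.$$

The covariance matrix of the log prices is nonsingular. Choose the drifts so that $F_1=ES_1$ and $F_2=F_3=\varepsilon^3$, and let $C=\varepsilon$.

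Since $(X-S_i)^+-P_i(X)\le F_i$, puts on assets 2 and 3 raise the position by at most $2\varepsilon^3$. Without them, the position is

$$V=Y+\varepsilon\Delta(Y),\qquad\Delta(y)=a(U)+U^2Wy^{-\nu},$$

where $\varepsilon a(U)$ is the net hedged value of asset 1. Here $Ea(U)=EU$ and $|a(U)|\le2U+EU$. By A.3, the attainable variables $a(U)$ form a compact set $\mathcal A\subset L^2$, which does not depend on $\varepsilon$. Those using at most $k$ strikes form a compact subset $\mathcal A_k$.

*The quantile.* Let $D=1+2U+EU+U^2W$. The events $D>\varepsilon^{-1/4}$ and $Y<\varepsilon^{1/(2\nu+2)}$ have probabilities smaller than any power of $\varepsilon$. Outside them, $V$ is increasing in $Y$, with derivative at least $1-\nu\varepsilon^{1/4}$. For $y$ near $y_0$, the event $V\le y$ then becomes

$$Y\le y-\varepsilon\Delta(y)+\varepsilon^2\Delta(y)\Delta'(y)+O(\varepsilon^3D^3).$$

Condition on $(U,W)$ and expand $G$. Since $D$ has all moments, uniformly over $\mathcal A$,

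$$\Pr(V\le y)=G(y)-\varepsilon f(y)E\Delta(y)+\tfrac12\varepsilon^2\big(f\,E\Delta^2\big)'(y)+O(\varepsilon^3).$$

The first-order term does not depend on $a$. At $y_0$, the part of $(fE\Delta^2)'$ that depends on $a$ is $f'(y_0)\,E[a(U)^2-2\beta U^2a(U)]$. Solving for the quantile gives

$$q_\alpha(V)=K_\varepsilon-\varepsilon^2\frac{f'(y_0)}{2f(y_0)}\operatorname{Var}\big(a(U)-\beta U^2\big)+O(\varepsilon^3),\tag{6}$$

where $K_\varepsilon$ does not depend on $a$.

*The minimizer of the variance.* Measure strikes on asset 1 in units of $\varepsilon$. Buy puts with density $2\beta$ on $(0,1)$, together with $1-2\beta$ puts at strike 1. This costs at most $\varepsilon$. The resulting function $a^*$ has slope $2\beta u$ on $(0,1)$ and slope one afterward. Up to a constant, $\beta u^2-a^*(u)$ equals

$$\zeta(u)=(u-1)^+\big(\beta(u+1)-1\big).$$

By the choice of $\beta$, $E\zeta(U)=0$. The function $\zeta$ vanishes below 1, is negative on $(1,u_1)$ and is positive beyond $u_1=1/\beta-1$.

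For any attainable $a$, the difference $g=a-a^*$ is nonincreasing on $[1,\infty)$. Hence

$$E[\zeta(U)g(U)]=E\big[\zeta(U)(g(U)-g(u_1))\big]\le0.$$

Since $Eg(U)=0$, it follows that

$$\operatorname{Var}\big(a(U)-\beta U^2\big)\ge\operatorname{Var}\big(a^*(U)-\beta U^2\big)+Eg(U)^2.$$

The function $a^*$ is not piecewise linear, so $Eg(U)^2$ is bounded away from zero on the compact set $\mathcal A_k$. By (6), for small $\varepsilon$ every menu with at most $k$ strikes on asset 1 is worse than $a^*$ by at least a positive multiple of $\varepsilon^2$. *Q.E.D.*

### C.2 Proof of Theorem 3(b)

For some constant factor greater than one, it is NP-hard to approximate the size $K$ of a maximum cut in a 3-regular graph within that factor (Berman and Karpinski (1999); Alimonti and Kann (2000)). Let the graph have $N$ vertices and adjacency matrix $A$, so that $3N/4\le K\le3N/2$. By taking disjoint copies, we may assume that $N$ is a large perfect square.

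Let $(Y_1,\dots,Y_N)$ be centered Gaussian with covariance $\Sigma=I-A/4$, and let $Y_0$ be an independent standard normal. Put $\omega=\frac14+K/N$.

**Lemma 3:** *If $f_1,\dots,f_N$ are 1-Lipschitz and $W=N^{-1/2}\sum_j(f_j(Y_j)-Ef_j(Y_j))$, then $\operatorname{Var}W\le\omega$, and $E|W|^3$ is bounded by an absolute constant. The variance equals $\omega$ for $f_j(y)=x_jy$, where the signs $x_j=\pm1$ describe a maximum cut.*

**Proof:** Let $a_{jk}$ be the coefficients of $f_j$ in the orthonormal Hermite basis, and let $a_k=(a_{jk})_j$. Then $\sum_{k\ge1}ka_{jk}^2=Ef_j'(Y_j)^2\le1$, and

$$N\operatorname{Var}W=\sum_{k\ge1}\sum_{i,j}(\Sigma_{ij})^ka_{ik}a_{jk}.$$

For $k\ge2$ the matrix with entries $(\Sigma_{ij})^k$ has absolute row sums at most 2, so the $k$th term is at most $k|a_k|^2$. Therefore $N\operatorname{Var}W\le N-\frac14a_1^\top Aa_1$.

This bound is affine in each coordinate of $a_1\in[-1,1]^N$, so it is largest at a vector of signs. There it equals $N/4$ plus the size of the corresponding cut, and linear $f_j$ attain it.

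Finally, $W$ is a $\sqrt{7/4}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\Pr(|W|>x)\le2e^{-2x^2/7}$, which bounds the third moment. *Q.E.D.*

Let $G(t)=\Pr(Y_0^2\le t)$. Define $t_0$ and $t_1$ by $G(t_0)=\alpha$ and $G(t_1)=\Pr(0\le Y_0\le\frac13)$. The last probability exceeds $0.13$, so $0<t_0<t_1<\frac19$.

**Lemma 4:** *For every real $b$ and every $t\le t_1$,*

$$\Pr\big(|Y_0|\le\tfrac13,\ Y_0^2+bY_0\le t\big)\ge G(t).$$

**Proof:** We may assume that $t>0$ and, by symmetry, that $b\ge0$. The quadratic inequality holds on an interval $[-t/u,u]$ with $0<u\le\sqrt t$. If $t/u>\frac13$, the probability is at least $G(t_1)$. Otherwise it equals $\Gamma(\ln u)+\Gamma(\ln(t/u))$, where $\Gamma(x)=\Pr(0\le Y_0\le e^x)$. Since $\Gamma$ is convex for $x\le0$, this is at least $2\Gamma(\ln\sqrt t)=G(t)$. *Q.E.D.*

*The market.* Fix a small rational $\varepsilon>0$. Let $\nu=N^{-4}$ and $\ell(y)=(e^{\nu y-\nu^2/2}-1)/\nu$. There are $2N+2$ lognormal assets,

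$$S_0^\pm=\frac{1+\nu\ell(\pm Y_0)}{\nu^2},\qquad 
S_j^\pm=\frac{\varepsilon\,(1+\nu\ell(\pm Y_j))}{\nu\sqrt N}\quad(j=1,\dots,N).$$

Each forward price equals the asset's mean, and $C=N^2$. Below, $o(1)$ refers to $N\to\infty$, uniformly over graphs and menus, and the constants in $O(\varepsilon^3)$ depend only on $\alpha$. Both in $L^1$ and uniformly on bounded sets,

$$\ell(Y_j)=Y_j+O(\nu),\qquad S_0^++S_0^--2\nu^{-2}=Y_0^2-1+O(\nu^2).$$

*An upper bound on the quantile.* Take any menu. Each $v_i$ is nondecreasing and 1-Lipschitz. So the pairs $j\ge1$ contribute $\varepsilon W$ to $V_h-F$, up to an $L^1$ error $O(\nu\sqrt N)$, where $W$ is as in Lemma 3. Indeed, each $f_j$ is the sum of a nondecreasing and a nonincreasing 1-Lipschitz function, and is therefore 1-Lipschitz.

The puts on $S_0^+$ pay $g(L)$, where $L=\ell(Y_0)$ and $g$ is convex, nonnegative and nonincreasing, with $Eg(L)\le C$. We have $EL=0$, and $a=EL^+=EL^-$ tends to $1/\sqrt{2\pi}>\frac13$.

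Write $g(x)=g(0)+b_+x+g_0(x)$, where $b_+$ is a subgradient at zero, so that $g_0\ge0$ is convex and $g_0(0)=0$. Jensen's inequality gives $Eg_0(L)\ge Eg_0(L^+)\ge g_0(a)$, and likewise $Eg_0(L)\ge g_0(-a)$. Hence

$$g(x)-Eg(L)\le b_+x\qquad\text{for }|x|\le a.$$

Also $g(x)\ge|b_+|x^-$, so $|b_+|\le C/a$. The same argument applies to $S_0^-$. Thus on $|Y_0|\le\frac13$ the pair $j=0$ contributes at most $Y_0^2-1+bY_0+O(\nu C)$ for some constant $b$, and $\nu C\to0$.

Now condition on $W$ and apply Lemma 4, using Markov's inequality for the $L^1$ errors. For $t$ near $t_0$,

$$\begin{aligned}
\Pr\big(V_h-F+1\le t+o(1)\big)&\ge E\,G\big(\min(t-\varepsilon W,t_1)\big)-o(1)\\
&=G(t)+\tfrac12\varepsilon^2G''(t)\operatorname{Var}W+O(\varepsilon^3)-o(1).
\end{aligned}$$

The expansion is valid because $G(\min(\cdot,t_1))$ is bounded and is smooth near $t_0$, and $E|W|^3$ is bounded. Since $G''<0$ and $\operatorname{Var}W\le\omega$,

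$$q_\alpha(V_h)-F+1\le t_0+\lambda\varepsilon^2\omega+O(\varepsilon^3)+o(1),\qquad\lambda=-\frac{G''(t_0)}{2G'(t_0)}>0.\tag{7}$$

*A menu that attains the bound.* Let the signs $x_j$ describe a maximum cut. For each $j\ge1$, buy one put on the asset driven by $-x_jY_j$, with strike $\varepsilon(1+\nu N)/(\nu\sqrt N)$. The total cost is at most $\varepsilon\sqrt N(N+1)\le C$. The hedged assets are constant up to a total $L^1$ error of order $\sqrt N\,E(L-N)^+=o(1)$.

For this menu, $V_h-F+1=Y_0^2+\varepsilon W+o(1)$ in $L^1$, where $W$ is centered normal with variance $\omega$. The same expansion gives equality in (7). Therefore

$$\mathrm{VaR}^*=1-t_0-\lambda\varepsilon^2\Big(\frac14+\frac KN\Big)+O(\varepsilon^3)+o(1).$$

An approximation of $\mathrm{VaR}^*$ within a factor $1+\varepsilon^3$ thus determines $K/N$ to within $O(\varepsilon)+o(1)$. For a sufficiently small fixed $\varepsilon$, that task is NP-hard. The market has a rational description of size polynomial in $N$, so the theorem holds with $\delta=\varepsilon^3$. *Q.E.D.*
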